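# A CRITICAL CONSTANT FOR NEWTON-TYPE METHODS UNDER A GAMMA-CONDITION ON THE TAYLOR REMAINDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equations in real Banach spaces when a gamma-condition is imposed on $U(x_0,1/\gamma)$ only on the first-order Taylor remainder, with no center condition on the derivative. The Smale–Wang bound $3-2\sqrt2$ for $\alpha=\beta\gamma$ is then replaced by a smaller critical constant $\alpha_c$, with $0.15\le\alpha_c<0.1682$. For $\alpha<\alpha_c$ there is a locally unique solution, and the modified Newton method converges to it at a rate depending only on $\alpha$. For each $\alpha\in(\alpha_c,3-2\sqrt2]$ there are equations in infinite dimension with no solution. In finite dimension $d$ a solution still exists in this range. For suitable norms, however, it need not be unique, and every algorithm needs $\exp(\Omega(d/\log d))$ evaluations in the worst case to locate one to a fixed accuracy. Newton's method itself converges quadratically if $\alpha\le0.14$.

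## 1. Introduction

Let $X,Y$ be real Banach spaces, and write $U(x,r)$, $\overline U(x,r)$ for open and closed balls. We ask when the equation

$$F(x)=0\tag{1.1}$$

can be solved from a bound on the error of linearization alone. Here $F:U(x_0,1/\gamma)\subseteq X\to Y$ is Fréchet-differentiable, $F'(x_0)$ is invertible, and $\|F'(x_0)^{-1}F(x_0)\|\le\beta$. We consider Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\tag{1.2}$$

and the modified Newton method

$$y_0=x_0,\qquad y_{n+1}=y_n-F'(x_0)^{-1}F(y_n).\tag{1.3}$$

*Conditions on derivatives.* Following Smale [12], Wang [13] proved that (1.2) converges to a locally unique solution if

$$\|F'(x_0)^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}\tag{1.4}$$

and

$$\beta\gamma\le\alpha_0:=3-2\sqrt2=0.17157\ldots.\tag{1.5}$$

General majorants for the variation of $F'$ are treated in [14], [7]. For (1.3) it is enough to bound $F'(x)-F'(x_0)$; see, for instance, [5].

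*Conditions on the remainder.* Argyros [1, Theorem 3.3] kept (1.5) and replaced (1.4) by two hypotheses. One is the remainder condition

$$\|F'(x_0)^{-1}[F(y)-F(x)-F'(x)(y-x)]\|\le\frac{\gamma\|y-x\|^2}{(1-\gamma\|x-x_0\|)^2(1-\gamma\|y-x_0\|)},\tag{1.6}$$

which we take in the form [1, (3.27)]. The other is the center condition

$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le\frac1{(1-\gamma_0\|x-x_0\|)^2}-1,\qquad\gamma_0\le\gamma.\tag{1.7}$$

In the Lipschitz theory the center condition follows from the other hypothesis. Here it need not, since (1.6) controls $F''(x)$ only as a quadratic form. Berger, Absil, Jungers and Nesterov [3] showed that the Lipschitz constant of a gradient equals the corresponding remainder constant for Euclidean norms, and can be twice as large for other norms. With this factor 2 in (1.4), the majorant theory gives only the criterion $\beta\gamma\le5-2\sqrt6=0.101\ldots$.

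It is therefore natural to ask: *what remains of the convergence theorem if* (1.7) *is dropped?* We have not found this question in the literature.

Let $\mathcal F(\alpha)$ be the class of operators, in all real Banach spaces, that satisfy (1.6) on $U(x_0,1/\gamma)$ with $\beta\gamma\le\alpha$. We prove that existence, uniqueness, nonsingularity and tractability all break down at one constant $\alpha_c\in[0.15,\,0.1682)$.

- If $\alpha<\alpha_c$, every $F\in\mathcal F(\alpha)$ has a locally unique nonsingular zero, and (1.3) converges to it at a uniform geometric rate (Theorem 3.3).
- If $\alpha_c<\alpha\le\alpha_0$, the class contains operators with a singular zero, with several nearby zeros, and with no zero. In finite dimension a zero exists, but in suitable spaces no algorithm using values of $F$ and $F'$ locates one with polynomially many evaluations (Theorem 3.5).

Thus (1.7) cannot be dropped from the theorem in [1]. Moreover, except possibly at $\alpha=\alpha_c$, the method (1.3) works for every $\alpha\le\alpha_0$ at which a solution is guaranteed to exist. For (1.2) we prove convergence when $\alpha\le0.14$ (Theorem 2.4).

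We do not determine $\alpha_c$ exactly, and we do not know whether (1.2) converges for all $\alpha<\alpha_c$.

## 2. Semilocal convergence analysis of Newton's method

Set

$$\varphi(t)=\frac{t^2}{1-t},\qquad\rho=1-\frac1{\sqrt2}.$$

The function $t-\varphi(t)$ increases from $0$ to $\alpha_0$ on $[0,\rho]$ and decreases on $[\rho,1)$. For $0<\alpha\le\alpha_0$, let $w^*(\alpha)\le\rho\le w^{**}(\alpha)$ be the roots of $t-\varphi(t)=\alpha$.

**DEFINITION 2.1.** A Fréchet-differentiable map $R$ from the open unit ball of a Banach space into a Banach space is *admissible* if $R(0)=0$, $R'(0)=0$, and

$$\|R(y)-R(x)-R'(x)(y-x)\|\le\frac{\|y-x\|^2}{(1-\|x\|)^2(1-\|y\|)}.\tag{2.1}$$

Replacing $F\in\mathcal F(\alpha)$ by $x\mapsto\gamma F'(x_0)^{-1}F(x_0+x/\gamma)$, we obtain the *normalized* form

$$F(x)=x-b-R(x),\qquad x_0=0,\quad\gamma=1,\quad\|b\|\le\alpha,\quad R\text{ admissible}.$$

Since $\|R(x)\|\le\varphi(\|x\|)$, we have

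$$\|x-R(x)\|\le\alpha,\quad\|x\|<w^{**}(\alpha)\quad\Longrightarrow\quad\|x\|\le w^*(\alpha).\tag{2.2}$$

Also, $b+R$ maps $\overline U(0,w^*(\alpha))$ into itself. So if $\dim X<\infty$ and $\alpha\le\alpha_0$, Brouwer's theorem gives a zero of $F$.

A $C^2$ map with $R(0)=0$, $R'(0)=0$ is admissible if

$$\|R''(x)h^2\|\le\varphi''(\|x\|)\|h\|^2.\tag{2.3}$$

This follows from Taylor's formula and the identity

$$\int_0^1(1-\tau)\varphi''((1-\tau)s+\tau t)\,d\tau=(1-s)^{-2}(1-t)^{-1}.$$

Conversely, let $R$ be admissible with finite-dimensional domain. Let $R_\delta=R*J_\delta$, where $J_\delta$ is a standard mollifier supported in $U(0,\delta)$. By (2.1), for small $\tau>0$,

$$\|R(x+\tau h)+R(x-\tau h)-2R(x)\|\le\tau^2\varphi''(\|x\|+\tau\|h\|)\|h\|^2.$$

Convolving and letting $\tau\to0$, we get

$$\|R_\delta''(x)h^2\|\le\varphi''(\|x\|+\delta)\|h\|^2\qquad(\|x\|<1-\delta).\tag{2.4}$$

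As $\delta\to0$, we have $R_\delta\to R$ locally uniformly and $R_\delta'\to R'$ pointwise.

**LEMMA 2.2.** *Let $R$ be admissible, and let $x=te$ with $0<t<1$, $\|e\|\le1$. Let $\theta\in\{0,1\}$, let $h=h(s)$ be positive and continuous on $[0,t]$, and write $\sigma=t-s$. Then for every $v$,*

$$\|\theta R(x)+R'(x)v\|\le\int_0^t\varphi''(s)\,\frac{\|v+(\theta\sigma+h)e\|^2+\|v+(\theta\sigma-h)e\|^2}{4h}\,ds.\tag{2.5}$$

*In particular,*

$$\|R'(x)\|\le2\varphi'(\|x\|).\tag{2.6}$$

*Proof.* Restrict $R$ to the span of $e$ and $v$. Then

$$\theta[R_\delta(x)-R_\delta(0)-R_\delta'(0)x]+[R_\delta'(x)-R_\delta'(0)]v=\int_0^tR_\delta''(se)(e,v+\theta\sigma e)\,ds.$$

A symmetric bilinear map $B$ satisfies $4hB(e,w)=B(w+he)^2-B(w-he)^2$. Apply this and (2.4), and let $\delta\to0$. For (2.6), take $\theta=0$ and $h=\|v\|$. ∎

Estimate (2.6) alone is too crude for our purpose. We do better by using a norm adapted to the point $x$.

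**LEMMA 2.3.** *Let $(t,\kappa)=(1/5,\,0.03)$ or $(3/16,\,0.1)$. Let $R:U(0,1)\subseteq X\to X$ be admissible, and suppose $\|x\|\le t$ and $\|x-R(x)\|\le t-\varphi(t)$. Then $I-R'(x)$ is invertible, and $\|(I-R'(x))^{-1}\|\le1/\kappa$.*

*Proof.* Put $e=x/t$, $A=R'(x)$, and

$$V=\{v:\ \|v\|\le t,\ \|v+x\|\le1.85t,\ \|v-x\|\le1.85t\}.$$

This is the closed unit ball of an equivalent norm. Let $v\in V$. By (2.5) with $\theta=0$ and $h=t$,

$$\|Av\|\le1.71125\,t\varphi'(t).\tag{2.7}$$

For $0\le\sigma\le t$, the triangle inequality and convexity give

$$\|v+(\sigma+t)e\|\le1.85t+\sigma,\qquad\|v+(\sigma-t)e\|\le1.85t-0.85\sigma.$$

So for $\theta=1$ and $h=t$, the fraction in (2.5) is at most

$$1.71125\,t+0.13875\,\sigma+0.430625\,\sigma^2/t.$$

The integrals of $1$, $\sigma$, $\sigma^2$ against $\varphi''(s)\,ds$ are $\varphi'(t)$, $\varphi(t)$, and $2\int_0^t\varphi\le\frac23t\varphi(t)$. Adding $\|x-R(x)\|\le t-\varphi(t)$, we obtain

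$$\|x+Av\|\le t+1.71125\,t\varphi'(t)-0.574\,\varphi(t).\tag{2.8}$$

The same holds for $-v$.

For $t=1/5$ we have $\varphi'(t)=9/16$ and $\varphi(t)=t/4$. The right sides of (2.7) and (2.8) are then less than $0.963t$ and $1.82t$. For $t=3/16$ we have $\varphi'(t)=87/169$ and $\varphi(t)=3t/13$, and they are less than $0.881t$ and $1.749t$. In both cases

$$AV+\overline U(0,\kappa t)\subseteq V.$$

Since $\kappa V\subseteq\overline U(0,\kappa t)$, the operator $A$ has norm at most $1-\kappa$ in the new norm. Hence $I-A$ is invertible. If $\|r\|\le\kappa t$, the contraction $v\mapsto Av+r$ maps $V$ into itself, so $(I-A)^{-1}r\in V\subseteq\overline U(0,t)$. ∎

**THEOREM 2.4.** *Let $F\in\mathcal F(0.14)$. Then the sequence (1.2) is well defined, remains in $\overline U(x_0,3/(16\gamma))$, and converges to a solution of (1.1). Moreover,*

$$\gamma\|x_{n+1}-x_n\|\le\tfrac1{20}\,(0.84)^{2^{n-2}}\qquad(n\ge2).\tag{2.9}$$

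*Proof.* Let $F$ be normalized, so that $x_1=b$. Put $t=0.14$ and

$$\omega=\varphi'(t)<0.3521,\qquad\mu=2\int_0^t\varphi<0.00206.$$

By (2.6), $F'(x_1)$ is invertible. The step $v=x_2-x_1$ satisfies $v=R(x_1)+R'(x_1)v$.

Let $\nu=\|v\|$. If $\nu>0$, use (2.5) with $\theta=1$ and $h=\sqrt{\nu^2+\sigma^2}$. The fraction there is at most

$$\frac{(\nu+h+\sigma)^2+(\nu+h-\sigma)^2}{4h}=\nu+h.$$

By the Cauchy–Schwarz inequality, $\nu\le\omega\nu+\sqrt{\omega(\omega\nu^2+\mu)}$. Hence

$$\nu^2\le\frac{\omega\mu}{1-2\omega}<0.00246,$$

and $\|x_2\|<0.19$. Write $r_n=\|F(x_n)\|$. By (2.1),

$$r_2\le\frac{0.00246}{0.86^2\cdot0.81}<0.0042.$$

Suppose that $\|x_n\|<\rho$ and $r_n\le0.0042$ for some $n\ge2$. Then

$$\|x_n-R(x_n)\|\le0.1442<\tfrac{15}{104}=\tfrac3{16}-\varphi(\tfrac3{16}),$$

so $\|x_n\|\le3/16$ by (2.2). By Lemma 2.3, $x_{n+1}$ is defined and $\|x_{n+1}-x_n\|\le10r_n$. Thus $\|x_{n+1}\|<0.23<\rho$, and

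$$r_{n+1}\le\frac{100r_n^2}{(13/16)^2\cdot0.77}\le200r_n^2\le r_n.$$

By induction, $200r_n\le(0.84)^{2^{n-2}}$. This gives (2.9) and convergence to a zero of $F$. ∎

**REMARK 2.5.** (a) If $X$ is a Hilbert space, the parallelogram law in (2.5) removes the factor 2 from (2.6). Then (1.6) implies (1.7) with $\gamma_0=\gamma$, and the criterion (1.5) remains valid.

(b) Suppose the spaces are complex, $F$ is holomorphic, and $\alpha<\alpha_0$. Then $b+R$ maps $U(0,\rho)$ into a ball of smaller radius, and (1.3) converges by the Earle–Hamilton theorem [6].

(c) Part (b) has no analogue in general real Banach spaces, as we now show.

## 3. Semilocal convergence analysis of the modified Newton method

The critical constant is defined through a class of equations that can be solved by substitution.

**DEFINITION 3.1.** Let $Z=E_1\times\dots\times E_m$ be a product of Banach spaces with the maximum norm. Let $R_j$ be admissible maps from the unit ball of $E_j$ into $E_{j+1}$. We call

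$$G(z)=(z_1,\ z_2-R_1(z_1),\ \dots,\ z_m-R_{m-1}(z_{m-1}))$$

a *triangular operator*.

Clearly $G$ is injective on $U(0,1)$, and $I-G$ is admissible. If $\|c\|\le\alpha\le\alpha_0$, the recursion $z_1=c_1$, $z_{j+1}=c_{j+1}+R_j(z_j)$ gives the solution $z=S(c)$ of $G(z)=c$, and $\|S(c)\|\le w^*(\alpha)$. The map $S$ is differentiable on $U(0,\alpha_0)$. It has a quadratic remainder at each point, since this property is preserved under composition. Define

$$K(\alpha)=\sup\{\|S'(c)\|:\ G\text{ triangular},\ \dim Z<\infty,\ \|c\|<\alpha\},$$

$$\alpha_c=\sup\{\alpha\in(0,\alpha_0]:\ K(\alpha)<\infty\}.\tag{3.1}$$

The function $K$ is nondecreasing. By (2.6), $K(\alpha)\le1/(1-2\varphi'(w^*(\alpha)))$ for small $\alpha$, so $\alpha_c>0$.

**LEMMA 3.2.** *The bound $\|S'(c)\|\le K(\alpha)$ for $\|c\|<\alpha$ also holds for triangular operators on infinite-dimensional spaces.*

*Proof.* Let $R$ be admissible with finite-dimensional domain. We first show that, on $\overline U(0,\rho)$, it is a uniform limit of admissible maps whose ranges lie in finite-dimensional subspaces.

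For small $\delta$, put $\tau=(1-\delta)^3$ and

$$Q(x)=R_\delta(\tau x)=\int J_\delta(\tau x-y)R(y)\,dy\qquad(\|x\|\le1).$$

Since $1-\tau t-\delta\ge(1-\delta)(1-t)$, estimate (2.4) gives

$$\|Q''(x)h^2\|\le\tau\varphi''(\|x\|)\|h\|^2.$$

The integral defining $Q$ extends over a compact subset of $U(0,1)$. Its Riemann sums $\widetilde Q$ therefore converge to $Q$ uniformly on the unit ball, together with two derivatives. Each of them has its range in a finite-dimensional subspace. As $\tau<1$ and $\varphi''\ge2$, a sufficiently fine sum satisfies (2.3). Then $\widetilde Q-\widetilde Q(0)-\widetilde Q'(0)$ is admissible. It is as close to $R$ on $\overline U(0,\rho)$ as we wish, if $\delta$ is small and the sum is fine.

Now let $G$ be any triangular operator, and let $\|c\|,\|c'\|<\alpha$. Let $\widetilde E_1$ be the span of $c_1,c_1'$. Given $\widetilde E_j$, approximate the restriction of $R_j$ to $\widetilde E_j$ within $\varepsilon$ by a map $\widetilde R_j$ as above. Let $\widetilde E_{j+1}$ be spanned by $c_{j+1},c'_{j+1}$ and the range of $\widetilde R_j$.

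This gives a finite-dimensional triangular operator, so

$$\|\widetilde S(c)-\widetilde S(c')\|\le K(\alpha)\|c-c'\|.$$

By continuity of the $R_j$, we have $\widetilde S(c)\to S(c)$ and $\widetilde S(c')\to S(c')$ as $\varepsilon\to0$. Hence $S$ is $K(\alpha)$-Lipschitz on $U(0,\alpha)$. ∎

**CASE 1.** We assume $\alpha<\alpha_c$.

**THEOREM 3.3.** *Let $0<\alpha<\alpha'<\alpha_c$, and put $K=\max\{2,K(\alpha')\}$, $q=1-1/K$. Then every $F\in\mathcal F(\alpha)$ has a zero $x^*\in\overline U(x_0,w^*(\alpha)/\gamma)$, which is unique in $U(x_0,w^{**}(\alpha)/\gamma)$. The sequence (1.3) remains in the former ball, $F'(x^*)$ is invertible, and*

$$\gamma\|y_n-x^*\|\le Kq^nw^*(\alpha),\qquad\|F'(x^*)^{-1}F'(x_0)\|\le K^2.\tag{3.2}$$

*Proof.* Let $F$ be normalized, and put $\Phi=b+R$, so that $y_n=\Phi^n(0)$. We claim that

$$\|(\Phi^n)'(y)\|\le Kq^n\qquad(\|y\|\le w^*(\alpha),\ n\ge0).\tag{3.3}$$

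Write $y=te$ with $t\ge0$ and $\|e\|=1$. Take a functional $\ell$ with $\|\ell\|=\ell(e)=1$. The map $R_0(x)=\varphi(|\ell(x)|)e$ is admissible by (2.3).

Consider the triangular operator $G$ on $X^{m+n}$ with $R_j=R_0$ for $j<m$ and $R_j=R$ for $j\ge m$. Let

$$z_j=\frac jm\,y\quad(1\le j\le m),\qquad z_{m+j}=\Phi^j(y)\quad(1\le j\le n),$$

and put $c=G(z)$. Since $0\le s-\varphi(s)\le\alpha$ on $[0,t]$, the first $m$ components of $c$ have norm at most $\alpha+t/m$. The others equal $b$. So for large $m$ we have $\|c\|<\alpha'$ and $z=S(c)$. By Lemma 3.2, $\|S'(c)\|\le K$.

We now use the classical argument, going back to Perron [11], that a bounded response to bounded inputs forces exponential decay. Let $\|v_0\|=1$ and $v_j=(\Phi^j)'(y)v_0$. We may assume $v_n\ne0$, so that no $v_j$ with $j\le n$ vanishes.

Apply $S'(c)$ to the unit vector whose component $m+j$ is $v_j/\|v_j\|$ for $0\le j\le n$, and whose other components are zero. Component $m+j$ of the image is $\sigma_jv_j$, where $\sigma_j=\sum_{i=0}^j\|v_i\|^{-1}$. Thus $\sigma_j\|v_j\|\le K$, and

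$$\sigma_{j-1}=\sigma_j-\|v_j\|^{-1}\le q\sigma_j.$$

Since $\sigma_0=1$, we get $\|v_n\|\le K/\sigma_n\le Kq^n$. This proves (3.3).

The map $\Phi$ sends $\overline U(0,w^*(\alpha))$ into itself, and $\Phi^n$ is $Kq^n$-Lipschitz there. Hence $\Phi$ has exactly one fixed point $x^*$ in this ball, and the first estimate in (3.2) holds. Uniqueness in the larger ball follows from (2.2).

Finally, (3.3) at $y=x^*$ reads $\|R'(x^*)^n\|\le Kq^n$. So the Neumann series for $F'(x^*)^{-1}$ converges, and its sum has norm at most $K^2$. ∎

**PROPOSITION 3.4.** *We have $\alpha_c\le\frac{13}5-\frac{31}{10}\sqrt{8/13}<0.1682<\alpha_0$.*

*Proof.* Regard $\mathbb C$ as a real space with the submultiplicative norm $\|z\|=|\operatorname{Re}z|+|\operatorname{Im}z|$. Put

$$\Lambda(\zeta)=\tfrac45\operatorname{Re}\zeta+\tfrac85\,i\operatorname{Im}\zeta,\qquad R(z)=\Lambda\Big(\frac{z^2}{1-z}\Big).$$

The coefficients are suggested by the extreme quadratic forms on two-dimensional $\ell_1$ (see [4]). By the Cauchy–Schwarz inequality,

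$$\|\Lambda(\zeta^2)\|=\tfrac45|\operatorname{Re}\zeta^2|+\tfrac35|\operatorname{Im}\zeta^2|+|\operatorname{Im}\zeta^2|\le|\zeta|^2+|\operatorname{Im}\zeta^2|=\|\zeta\|^2.$$

We have $R''(z)h^2=\Lambda(\zeta^2)$ with $\zeta=\sqrt2\,(1-z)^{-3/2}h$. The Taylor coefficients of $(1-z)^{-3/2}$ are positive, so $\|\zeta\|^2\le\varphi''(\|z\|)\|h\|^2$. Thus $R$ is admissible.

Let $t=1-\sqrt{8/13}<\rho$. Then $\varphi'(t)=5/8$, so $R'(t)i=i$. Hence $t$ is a singular zero of $z-b-R(z)$, where

$$b=t-\tfrac45\varphi(t)=\tfrac{13}5-\tfrac{31}{10}\sqrt{8/13}.$$

By Theorem 3.3, $b<\alpha_c$ is impossible. ∎

**CASE 2.** We assume $\alpha_c<\alpha\le\alpha_0$.

We shall use the following result. It is due to Hirsch, Papadimitriou and Vavasis [9] for deterministic algorithms, and to Babichenko [2] for randomized ones.

**(B)** There are absolute constants $L,\lambda_0>0$ and $\varepsilon_0\in(0,1)$ with the following property for all large $n$. Suppose an algorithm finds, with probability at least $1/2$, a point $p$ with $\|f(p)-p\|_\infty\le\varepsilon_0$, for every $f:[0,1]^n\to[0,1]^n$ that is $L$-Lipschitz in the maximum norm. Then it needs at least $2^{\lambda_0n}$ values of $f$ in the worst case.

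**THEOREM 3.5.** *Let $\alpha_c<\alpha\le\alpha_0$.*

(a) *Some $F\in\mathcal F(\alpha)$ on a finite-dimensional space has a zero in $\overline U(x_0,w^*(\alpha)/\gamma)$ at which $F'$ is singular.*

(b) *Some $F\in\mathcal F(\alpha)$ on a finite-dimensional space has at least three zeros in $\overline U(x_0,w^*(\alpha)/\gamma)$.*

(c) *Some $F\in\mathcal F(\alpha)$ on a space $C([-1,1],E)$, with $\dim E<\infty$, has no zero in $U(x_0,1/\gamma)$.*

(d) *There are $\delta_\alpha,\lambda_\alpha>0$ and normed spaces $X$ of arbitrarily large finite dimension $d$ with the following property. Suppose a deterministic or randomized algorithm, given $x_0$, $\gamma$ and access to values of $F$ and $F'$, returns with probability at least $1/2$ a point within $\delta_\alpha/\gamma$ of a zero, for every $F\in\mathcal F(\alpha)$ acting in $X$. Then it needs at least $\exp(\lambda_\alpha d/\log d)$ evaluations in the worst case.*

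*Proof.* The idea is that a triangular operator with large $\|S'(c)\|$ acts as an amplifier. After enough amplification, a perturbation too small to spoil (1.6) can encode any bounded fixed point problem with a bounded first derivative and a quadratic remainder bound.

*Step 1: the amplifier.* Fix $\alpha'\in(\alpha_c,\alpha)$. Choose $\varepsilon>0$ so small that, with $\gamma=(1+\varepsilon)/(1-\varepsilon)$,

$$\gamma\,\frac{\alpha'+\varepsilon}{1-\varepsilon}\le\alpha,\qquad\alpha'+2\varepsilon<\alpha_0,\qquad\gamma\,w^*(\alpha'+2\varepsilon)<\rho.\tag{3.4}$$

Since $K(\alpha')=\infty$, there are a triangular operator $G$ on a finite-dimensional space $Z$, vectors $c,a\in Z$, and a functional $\ell$ such that

$$\|c\|<\alpha',\qquad\|a\|\le\varepsilon,\qquad\|\ell\|=1,\qquad\ell(S'(c)a)=2.$$

Put

$$u(z)=\ell(z-S(c)),\qquad k(s)=u(S(c+sa))\quad(|s|\le2).$$

Then $|u(0)|\le1$, and $|u|\le2$ on the unit ball. The function $k$ is a continuous self-map of $[-2,2]$. For some $C\ge1$,

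$$|k(s)-2s|\le Cs^2.\tag{3.5}$$

Let $0<\delta<1$, $\eta=\delta/(2C)$, and $N\ge1$. As in Koenigs' linearization [10], we rescale the $N$th iterate $k^N$ and set $\psi(r)=\eta^{-1}k^N(2^{-N}\eta r)$. We claim that

$$|\psi(r)-r|\le\delta\qquad(|r|\le1).\tag{3.6}$$

Let $s_0=2^{-N}\eta r$ and $s_{j+1}=k(s_j)$. We show by induction that

$$|s_j-2^js_0|\le2C\eta^24^{j-N}\qquad(0\le j\le N).$$

If this holds for some $j<N$, then $|s_j|\le2^{j+1-N}\eta$. By (3.5),

$$|s_{j+1}-2^{j+1}s_0|\le4C\eta^24^{j-N}+Cs_j^2\le2C\eta^24^{j+1-N}.$$

The case $j=N$ is (3.6).

*Step 2: small perturbations.* Let $T$ be a compact metric space, and let $X=C(T,Z^N)$ with the supremum norm. Let $G$ act on each of the $N$ components at each point of $T$.

Then $I-G$ is admissible on $X$. Indeed, (2.1) holds pointwise. It shows that the pointwise derivative in any direction is a uniform limit of difference quotients, hence continuous on $T$. This derivative is bounded by (2.6).

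Let $H:X\to X$ be differentiable, with

$$\|H(0)\|\le\varepsilon,\quad\|H'(0)\|\le\varepsilon,\quad\|H(y)-H(x)-H'(x)(y-x)\|\le\varepsilon\|y-x\|^2.\tag{3.7}$$

Define $F$ by

$$F(z)_j=G(z_j)-c-H(z)_j\qquad(1\le j\le N).$$

Then $\|F'(0)^{-1}\|\le1/(1-\varepsilon)$ and $\|F(0)\|\le\alpha'+\varepsilon$. The remainder of $F$ is at most $1+\varepsilon$ times the right side of (2.1). By (3.4), the restriction of $F$ to $U(0,1/\gamma)$ belongs to $\mathcal F(\alpha)$, with $x_0=0$.

For the maps $H$ below, the values of $H(z)_j$ for $\|z\|<1$ have the form $sa$ with $|s|\le2$. So the components of a zero of $F$ in the unit ball take values of the form $S(c+sa)$. By (3.4), such a zero has norm less than $\rho/\gamma$. By (2.2), it lies in $\overline U(0,w^*(\alpha)/\gamma)$.

To prove (a), let $T$ be a point, $N=1$, and $H(z)=\frac12u(z)a$. Then $F(S(c))=0$, and

$$F'(S(c))\,S'(c)a=a-a=0,$$

while $S'(c)a\ne0$.

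*Step 3: encoding a fixed point problem.* Let $g:C(T)\to C(T)$ be differentiable, and suppose that for some $B\ge1$ and all $\xi,\zeta$,

$$\|g(\xi)\|\le1,\quad\|g'(\xi)\|\le B,\quad\|g(\zeta)-g(\xi)-g'(\xi)(\zeta-\xi)\|\le B\|\zeta-\xi\|^2.\tag{3.8}$$

Take $N=\lceil\log_2(B/\eta)\rceil$ and

$$H(z)=\big(2^{-N}\eta\,g(u(z_N)/\eta)\,a,\ \ u(z_1)a,\ \dots,\ u(z_{N-1})a\big).$$

Since $2^{-N}B\le\eta<1$, conditions (3.7) hold.

Put $\xi=u(z_N)/\eta$. The equation $F(z)=0$ says that, at every point of $T$,

$$z_j=S(c+s_{j-1}a),\qquad\text{where }s_0=2^{-N}\eta\,g(\xi),\quad s_j=u(z_j)=k(s_{j-1}).$$

Hence $z\mapsto u(z_N)/\eta$ is a bijection from the zeros of $F$ onto the solutions $\xi\in C(T)$ of

$$\xi=\psi\circ g(\xi).\tag{3.9}$$

By (3.6), every such solution satisfies $\|\xi-g(\xi)\|\le\delta$.

*Step 4: proof of* (b) *and* (c). Take $\delta=1/2$, and note that $\tanh1>3/4$.

For (b), let $T$ be a point and $g(\xi)=\tanh4\xi$. By (3.6), the function $\psi(g(\xi))-\xi$ has signs $+,-,+,-$ at $\xi=-2,-\frac14,\frac14,2$. So (3.9) has at least three solutions.

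For (c), let $T=[-1,1]$ and

$$g(\xi)(t)=\tanh\big(4(\xi(t)+2t)\big).$$

This is a smooth version of a standard fixed-point-free map (see [8]), and it satisfies (3.8). Suppose $\|\xi-g(\xi)\|\le1/2$, and put $p(t)=\xi(t)+2t$. Then $p(-1)\le-1/2$ and $p(1)\ge1/2$. So there are $t_1<t_2$ with $p(t_1)=-1/4$ and $p(t_2)=1/4$. But

$$2t_1=p(t_1)-\xi(t_1)\ge-\tfrac14+\tanh1-\tfrac12>0,$$

and similarly $2t_2<0$. This contradiction shows that (3.9) has no solution.

*Step 5: proof of* (d). Let $T=\{1,\dots,n\}$ and $\delta=\varepsilon_0/(2+2L)$. Let $f$ be as in (B), and let $\pi$ be the coordinatewise projection of $\mathbb R^n$ onto $[0,1]^n$. We must smooth $f$ in such a way that each evaluation uses only a few values of $f$.

We use the familiar covering by $n+1$ shifted grids,

$$\Gamma_j=\delta\Big(\mathbb Z^n+\frac j{n+1}(1,\dots,1)\Big)\qquad(0\le j\le n).$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, with compact support in $(-\frac12,\frac12)$, and equal to 1 for $|s|\le\frac12-\frac1{2n+2}$. We can choose it with $\chi'=O(n)$ and $\chi''=O(n^2)$. For $p\in\bigcup_j\Gamma_j$ put $\chi_p(\xi)=\prod_i\chi((\xi_i-p_i)/\delta)$, and define

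$$g(\xi)=\frac{\sum_p\chi_p(\xi)f(\pi p)}{\sum_p\chi_p(\xi)}.$$

For each $i$, there is at most one $j$ for which the distance from $\xi_i/\delta-j/(n+1)$ to $\mathbb Z+\frac12$ is less than $1/(2n+2)$. Some $j$ is therefore exceptional for no $i$, and then $\chi_p(\xi)=1$ for some $p\in\Gamma_j$. So the denominator is at least 1.

The supports belonging to one grid are disjoint and form a locally finite family. Hence, near any point, at most $n+1$ terms of each sum are nonzero.

In the maximum norm, $\|\chi_p'\|=O(n^2)$ and $\|\chi_p''\|=O(n^4)$. The quotient rule now gives (3.8) with $B=O(n^6)$, independently of $f$. Also,

$$\|g(\xi)-f(\pi\xi)\|\le L\delta/2.$$

Step 3 gives an operator $F\in\mathcal F(\alpha)$ on $X=Z^{nN}$. This space does not depend on $f$, and its dimension $d$ satisfies $n\le d=O(n\log n)$, with a constant depending only on $\alpha$. One evaluation of $F$ and $F'$ requires at most $n+1$ values of $f$.

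Put $\delta_\alpha=\delta\eta$, and suppose $z'$ is within $\delta_\alpha/\gamma$ of a zero of $F$. Then $\xi'=u(z_N')/\eta$ is within $\delta$ of a solution $\xi$ of (3.9). Since $\pi$ is nonexpansive and fixes the values of $f$,

$$\|\pi\xi'-f(\pi\xi')\|\le(1+L)\delta+\|\xi-f(\pi\xi)\|\le(2+\tfrac32L)\delta\le\varepsilon_0.$$

By (B), finding $z'$ takes at least $2^{\lambda_0n}/(n+1)$ evaluations. For a suitable $\lambda_\alpha>0$ and all large $n$, this exceeds $\exp(\lambda_\alpha d/\log d)$. ∎

**COROLLARY 3.6.** *We have $0.15\le\alpha_c<0.1682$. In particular, every $F\in\mathcal F(\alpha)$ with $\alpha<0.15$ has a zero, whereas some $F\in\mathcal F(0.1682)$ has none.*

*Proof.* The upper bound is Proposition 3.4. Suppose $\alpha_c<0.15$. Since $w^*(0.15)=1/5$, Theorem 3.5(a) gives a normalized $F\in\mathcal F(0.15)$ with a singular zero $x$ such that $\|x\|\le1/5$. Then

$$\|x-R(x)\|\le0.15=\tfrac15-\varphi(\tfrac15),$$

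which contradicts Lemma 2.3. The last assertion follows from Theorems 3.3 and 3.5(c). ∎

**REMARK 3.7.** (a) By Theorems 3.3 and 3.5, $\alpha_c$ can be described without triangular operators. It is the supremum of the $\alpha\le\alpha_0$ for which every operator in $\mathcal F(\alpha)$ has a zero. It is also the supremum of those for which every finite-dimensional operator in the class has only one zero in $\overline U(x_0,w^*(\alpha)/\gamma)$.

(b) The loss of uniqueness is not caused by the form of the gamma-majorant. On the plane of Proposition 3.4, let

$$P(z)=\tfrac35\operatorname{Re}z^2+\tfrac95\,i\operatorname{Im}z^2,\qquad F(z)=z-b-P(z),\qquad\tfrac{25}{108}<b<\tfrac14.$$

As before, $\|P(z)\|\le\|z\|^2$, so the remainder of $F$ is at most $\|y-x\|^2$. This is the bound implied by a Lipschitz constant 2 for $F'$, and Kantorovich's inequality $2b<1/2$ holds. Nevertheless, $U(0,1/2)$ contains a real zero of $F$ and also the two zeros

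$$\tfrac5{18}\pm i\sqrt{\tfrac53\big(b-\tfrac{25}{108}\big)}.$$

## References

[1] I. K. Argyros, *A convergence analysis of Newton's method under the gamma-condition in Banach spaces*, Appl. Math. (Warsaw) 36 (2009), 225–239.

[2] Y. Babichenko, *Query complexity of approximate Nash equilibria*, J. ACM 63 (2016), no. 4, Art. 36.

[3] G. O. Berger, P.-A. Absil, R. M. Jungers and Yu. Nesterov, *On the quality of first-order approximation of functions with Hölder continuous gradient*, J. Optim. Theory Appl. 185 (2020), 17–33; arXiv:2001.07946.

[4] Y. S. Choi, S. G. Kim and H. Ki, *Extreme polynomials and multilinear forms on $\ell_1$*, J. Math. Anal. Appl. 228 (1998), 467–482.

[5] A. Dubin, *Generalized Kantorovich-type theorem for the fixed slope iterations*, arXiv:1503.06543.

[6] C. J. Earle and R. S. Hamilton, *A fixed point theorem for holomorphic mappings*, in: Global Analysis, Proc. Sympos. Pure Math. 16, Amer. Math. Soc., 1970, 61–65.

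[7] O. P. Ferreira and B. F. Svaiter, *Kantorovich's majorants principle for Newton's method*, Comput. Optim. Appl. 42 (2009), 213–229.

[8] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge Univ. Press, 1990.

[9] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity 5 (1989), 379–416.

[10] G. Koenigs, *Recherches sur les intégrales de certaines équations fonctionnelles*, Ann. Sci. École Norm. Sup. (3) 1 (1884), Suppl., 3–41.

[11] O. Perron, *Die Stabilitätsfrage bei Differentialgleichungen*, Math. Z. 32 (1930), 703–728.

[12] S. Smale, *Newton's method estimates from data at one point*, in: The Merging of Disciplines, Springer, New York, 1986, 185–196.

[13] X. H. Wang, *Convergence on the iteration of Halley family in weak conditions*, Chinese Sci. Bull. 42 (1997), 552–555.

[14] X. H. Wang, *Convergence of Newton's method and inverse function theorem in Banach space*, Math. Comp. 68 (1999), 169–186.
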